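# Telling Job Seekers the Truth about Their Group: Horizons, Welfare, and Safe Targeting

Claude

*Autonomous unpublished manuscript*

**Abstract.** An employment service can measure the reemployment bias of a group of job seekers, but not that of a person. We ask what happens when it corrects the bias it can measure. We use a stationary version of the search model of Crépon, Frot and Gaillac (2026a), with arbitrary unobserved heterogeneity in employability. Two critical horizons govern the answer. Measured optimism shows that expectations should be lowered if and only if it is measured by the first. Measured pessimism shows that they should be raised if and only if it is measured from the second onward. With log-normal wages, a reservation wage below the median, moderate discounting and a realized reemployment rate of at most one half, disclosure is safe exactly for optimistic groups. It raises their average welfare however small the bias, and can lower that of pessimistic groups however large the bias. We determine when the guarantee survives depreciation of employability, and we find the unique function of unemployment duration that signs the welfare effect in both directions.

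## 1. Introduction

Crépon, Frot and Gaillac (2026a), hereafter CFG, propose to target job search support using reemployment expectations. Their structural model indicates that correcting beliefs helps pessimists and may demotivate optimists. Their machine-learning procedure finds these job seekers by comparing expected and realized reemployment within three months.

The two exercises rely on different information. The counterfactuals move each person toward her own true employability, whereas the procedure recovers an average over people who look alike and report the same beliefs. In the estimated model these coincide, because a ranking assumption makes true employability a function of perceived employability. Without that assumption, the truth about a group is wrong for most of its members. Its meaning also depends on the horizon, and the survey offers five, from 1 to 24 months.

This paper asks when disclosing a group's true reemployment rate raises its average welfare, whatever the unobserved heterogeneity, and at which horizon the rate should be measured.

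The first result characterizes the informative horizons. Short horizons certify optimism, long horizons certify pessimism, and none certifies both. In a representative calibration, optimism is conclusive at horizons up to seven months, while pessimism is inconclusive at all five survey horizons. When lower expectations speed up exit, the first threshold has a closed form and is unaffected by arbitrary person-specific depreciation.

The second result concerns full disclosure. Under the conditions listed in the abstract, bad news is always beneficial and good news never comes with a guarantee. Harm does not require extreme heterogeneity. With the two employability types estimated by CFG, we construct a group that is pessimistic at every horizon up to two years and is made worse off by the truth.

The third result is a replacement for the reemployment bias as a targeting variable. Up to scale, exactly one function of the realized duration has a mean that always signs the welfare effect. We also give sharp welfare bounds when selection and depreciation cannot be separated.

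These results reverse the asymmetry that CFG emphasize. They do not contradict CFG's simulations, which use individual information and report exit probabilities. We use group information and evaluate discounted utility net of search costs.

**Organization of the paper.** Section 2 sets out the model. Section 3 finds the critical horizons, Section 4 studies disclosure, and Section 5 turns to targeting. Section 6 discusses limitations. Proofs are in the Appendix.

## Related literature

The closest work is CFG and its companion experiment (Crépon, Frot and Gaillac, 2026b), which encourages job seekers classified as pessimistic at three months and finds higher effort, higher reservation wages and better reemployment outcomes. Harmon, Mahlstedt and Rasmussen (2024) study the disclosure of a statistical risk of long-term unemployment, which speeds up job finding for some and discourages others. Dubra (2004), Spinnewijn (2015) and Mueller and Spinnewijn (2023) analyze the consequences of biased beliefs in search. Mueller, Spinnewijn and Topa (2021) show that job-finding rates are very heterogeneous and that beliefs under-react to these differences, which is the situation we allow for.

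That average bias can be a poor guide to welfare is known in behavioral public finance. Allcott and Taubinsky (2015) stress the bias of marginal consumers, and Allcott et al. (2025) the variance of distortions. We show that in job search the average bias nevertheless gives a distribution-free guarantee, in one direction, and we find the exact range of horizons over which it does. To our knowledge, neither this guarantee nor the critical horizons have appeared before.

Two tools are borrowed. Reducing an implication between two expectations to a tangency condition is the diffidence theorem of Gollier and Kimball (2018), and we reprove the case we need. Checking such a condition by counting zeros is standard in moment problems (Karlin and Studden, 1966).

## 2. General context and model

### 2.1 Search under biased beliefs

**Model setup.** Time is continuous, the discount rate is $r>0$, and jobs last forever. Unemployment yields flow utility $b$. Effort $s$ costs $cs^2$ and generates offers at rate $\lambda s$, where $\lambda$ is employability. Section 4.3 adds CFG's self-esteem cost.

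An offer has flow utility $v$, whose support has upper end $\bar v\in(b,\infty]$. Let
$$q(x)=P(v>x),\qquad m(x)=\mathbb E[v-x\mid v>x],\qquad \zeta(x)=-\frac{q'(x)\,m(x)}{q(x)}.$$

**Assumption 1.** On $(b,\bar v)$, $q$ is continuous and piecewise $C^1$, $m$ is finite, and $\zeta\le1$.

Since $m'=\zeta-1$, the last condition says that $m$ is nonincreasing. It holds in CFG's specification (Appendix D, Step 3). Where all offers are accepted, $\zeta=0$. Statements about derivatives refer to points where $q'$ is continuous.

**Job seeker's strategy.** She takes her employability to be a constant $\widetilde\lambda$, and her wage beliefs give counterparts $\widetilde q,\widetilde m$ of $q,m$. She does not learn from failure. Her reservation utility $x$, assumed to lie in $(b,\bar v)$, solves
$$x=b+\max_{s\ge0}\Big\{\widetilde\lambda s\,\widetilde q(x)\widetilde m(x)/r-cs^2\Big\}.$$
Write $\widetilde h=\widetilde\lambda s\,\widetilde q(x)$ for her perceived exit rate. The first-order condition gives
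$$cs^2=x-b,\qquad \widetilde h\,\widetilde m(x)=2r(x-b).\tag{1}$$
All beliefs therefore act on behavior through $x$ alone. Define
$$a(x)=q(x)\sqrt{\frac{x-b}{c}},\qquad h(x)=\frac{2r(x-b)}{m(x)},\qquad \ell(x)=\frac{h(x)}{a(x)},\qquad \gamma(x)=\frac r{h(x)}.$$
A job seeker with employability $\lambda$ exits at rate $a\lambda$. The strategy $x$ is optimal for employability $\ell(x)$, and $\ell$ is an increasing bijection from $(b,\bar v)$ onto $(0,\infty)$. The function $h$ is increasing. The ratio $\gamma$ is typically small, since CFG's monthly discount factor gives $r\approx0.004$.

**Expectations.** The reported probability of reemployment within $t$ months is $\psi_t=1-e^{-\widetilde ht}$. By (1),
$$\psi_t^*:=1-e^{-ht}=1-(1-\psi_t)^{\widetilde m(x)/m(x)}.$$
This adjusted expectation absorbs the wage bias. It equals $\psi_t$ when wage beliefs are correct.

### 2.2 Groups and welfare

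A *group* consists of job seekers who share beliefs, preferences and an offer distribution. Their true employability is unobserved and arbitrarily distributed. We consider two classes of groups.

- With **constant employability**, each member has her own $\lambda\ge0$.
- With **depreciation**, each member has her own nonincreasing, locally integrable path $\lambda(t)\ge0$. This includes the constant case and CFG's geometric case.

Let $\Lambda(t)=\int_0^t\lambda$, and let $T$ be the duration of unemployment. The realized reemployment rate and the group's bias are
$$p_t=P(T\le t)=1-\mathbb E\,e^{-a(x)\Lambda(t)},\qquad \Delta_t=\psi_t^*-p_t.$$
The group is *optimistic* at $t$ if $\Delta_t>0$ and *pessimistic* if $\Delta_t<0$.

Flow utility is $b-cs^2=2b-x$ during the spell, and $x+m(x)$ on average afterwards. Average welfare, in flow units, is thus
$$W(x)=x+m(x)-\big[m(x)+2(x-b)\big]\int_0^\infty re^{-rt}\,\mathbb E\,e^{-a(x)\Lambda(t)}\,dt.\tag{2}$$

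## 3. Characterization of the informative horizons

### 3.1 The marginal value of optimism

Let $\nu=(1+\gamma)(\zeta-\gamma)/\gamma$.

**Proposition 3.1.** *We have $a'/a=(\gamma-\zeta)/m$ and, with $H=a(x)\Lambda$,*
$$W'(x)=\zeta-\int_0^\infty re^{-rt}\,\mathbb E\big[(1+\zeta+\nu H(t))\,e^{-H(t)}\big]dt.\tag{3}$$
*With constant employability, $W'(x)=\mathbb E\,g(\lambda/\ell(x))$, where*
$$g(z)=(z-1)\,\omega(z),\qquad \omega(z)=\frac{\zeta z+\gamma^2}{(z+\gamma)^2}.\tag{4}$$

Lower expectations reduce both effort and selectivity. The net effect raises everybody's exit rate when $\zeta>\gamma$, and demotivation dominates when $\zeta<\gamma$.

Welfare weights each person's error $z-1$ by $\omega(z)$, which is close to $\zeta/z$ for small $\gamma$. The least employable count most, because they live with a mistake for longest. Someone who never receives offers has $g(0)=-1$: for her, demotivation only saves effort.

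### 3.2 Two critical horizons

Fix $x$ and a class of groups. A horizon $t>0$ **certifies optimism** if every group with $\Delta_t\ge0$ has $W'(x)\le0$. It **certifies pessimism** if every group with $\Delta_t\le0$ has $W'(x)\ge0$. Let
$$\omega_1=\omega(1)=\frac{\zeta+\gamma^2}{(1+\gamma)^2}\in(0,1),\qquad R(y)=\frac{e^y-1}{y},\quad R(0)=1.$$

**Proposition 3.2.** *Suppose employability is constant. There are thresholds $0<\tau_-<\tau_+\le\infty$, depending only on $(\zeta,\gamma)$, such that $t$ certifies optimism if and only if $ht\le\tau_-$, and certifies pessimism if and only if $ht\ge\tau_+$. In the first case,*
$$W'(x)\le-\frac{\omega_1e^{ht}}{ht}\,\Delta_t.\tag{5}$$
*Moreover:*

*(i) $\tau_-\ge\min\{2(1-\omega_1),\ (1-\gamma)/(1+\gamma)\}$;*

*(ii) if $\zeta\ge\gamma$, then $\tau_-=\min\{R^{-1}(1/\omega_1),\ \omega_1/\zeta\}$;*

*(iii) $R(\tau_+)\ge1/(4\gamma)$, and $\tau_+=\infty$ if and only if $\zeta=0$.*

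Since $ht=-\log(1-\psi_t^*)$, these are thresholds on the expectation itself. Let $\gamma\to0$ with $0<\zeta\le1/(e-1)$. The largest expectation at which optimism is conclusive tends to $1-1/e$. The smallest at which pessimism is conclusive tends to one.

For example, take $\zeta=0.6$, $\gamma=0.03$ and $r=0.004$, so that $\psi_3^*\approx33\%$. Optimism is certified for expectations up to 61%, or horizons up to seven months. Certifying pessimism requires an expectation above 96%, or a horizon beyond 25 months. For job seekers who accept every offer, as CFG's simulated low-type pessimists do, no horizon certifies pessimism.

### 3.3 Depreciation versus selection

CFG note that their data separate these two forces only weakly. For optimists the distinction is often unnecessary.

**Proposition 3.3.** *Allow depreciation.*

*(i) If $\zeta\ge\gamma$, then $t$ certifies optimism if and only if $ht\le\tau_-$, with the same $\tau_-$, and (5) still holds. No horizon certifies pessimism.*

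*(ii) If $\zeta<\gamma$, no horizon certifies optimism.*

Part (ii) locates CFG's concern about optimists. Demotivation alone does not break the guarantee, nor does depreciation alone. The two together do, because a job seeker whose chances are about to fade should search harder now.

## 4. The impact of disclosure

### 4.1 Safe and unsafe disclosure

*Disclosure* reveals the offer distribution and the group's rate $p_t\in(0,1)$. Each member adopts the employability that explains this rate and reoptimizes:
$$\widehat\ell=\frac{-\log(1-p_t)}{a(x)\,t},\qquad \widehat x=\ell^{-1}(\widehat\ell).$$
This is CFG's counterfactual in which both biases are corrected, with group information in place of individual information. We have $\widehat x<x$ exactly when $\Delta_t>0$. A *partial correction* moves the group to a point between $x$ and $\widehat x$.

**Proposition 4.1.** *Consider a group that is optimistic at $t$.*

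*(i) With constant employability, if $-\log(1-p_t)\le\tau_-(y)$ for $y\in(\widehat x,x)$, then $W$ is strictly decreasing on $[\widehat x,x]$.*

*(ii) With depreciation, if $\zeta(y)\ge\gamma(y)$ and $h(\widehat x)t\le\tau_-(y)$ for $y\in(\widehat x,x)$, then $W$ is nonincreasing on $[\widehat x,x]$.*

*The threshold in (i) is sharp. Given $\widehat x$ and $p<1$ with $-\log(1-p)>\tau_-(\widehat x)$, there are a horizon and an optimistic group with constant employability and realized rate $p$ that disclosure moves to $\widehat x$ and strictly harms.*

Condition (i) bounds the realized rate, so it also covers job seekers whose initial expectations are very high. CFG's functional forms give a simple rule.

**Proposition 4.2.** *Assume that:*

- *log wages are normal with mean $\mu$, possibly truncated at a minimum wage;*
- *utility is CRRA with coefficient at least one;*
- *the initial reservation wage is at most $e^\mu$, and $\gamma(\widehat x)\le1/6$;*
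- *employability is constant, and $0<p_t\le1/2$.*

*(i) If $\psi_t^*>p_t$, disclosure and every partial correction strictly raise $W$, for every distribution of employability consistent with $p_t$.*

*(ii) If $\psi_t^*<p_t$, there is a distribution consistent with $p_t$ for which disclosure and every partial correction strictly lower $W$.*

With $r=0.004$, the condition on $\gamma$ holds if the spell expected after disclosure is at most 41 months. The bound on $p_t$ is also mild at three months. The companion experiment reports realized rates of 31.0% for optimists and 18.8% for pessimists.

### 4.2 A pessimistic group harmed by the truth

The proof of Proposition 4.2(ii) uses an extreme distribution in order to cover biases of any size. For realistic biases, the heterogeneity estimated by CFG is enough.

Take their two types, $\lambda_L=0.00183$ and $\lambda_H=0.01396$, with shares $0.175$ and $0.825$, but let both hold the same beliefs. Set $r=0.004$, let wage beliefs be correct, and choose $b$ and $c$ so that $a(x)=6$ and $\psi_3=0.158$. Then $p_3\approx0.189$. These figures nearly match the pessimists of the companion experiment, who expect 15.8% and achieve 18.8%.

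**Proposition 4.3.** *This group is pessimistic at every horizon up to 24 months. For every offer distribution satisfying Assumption 1, disclosing $p_3$ strictly lowers its average welfare.*

This is an illustration and not an evaluation of that experiment, whose message was different and whose pessimists also held biased wage beliefs.

### 4.3 Adding the self-esteem cost

Now let the cost coefficient be $c_1+c_\lambda/\widetilde\lambda$ with $c_\lambda>0$, count this cost in welfare, and let wage beliefs be correct. Put $\gamma=r/\widetilde h$ and $\kappa=c_\lambda/(2c_1\widetilde\lambda+3c_\lambda)$.

**Proposition 4.4.** *The equation $(1-z)(\zeta z+\gamma^2)=\kappa(1+\gamma)^2z$ has a unique root $z_0\in(0,1)$. Formulas (3)–(4) and Propositions 3.2–3.3 hold with $(\ell,h,\gamma)$ replaced by $(z_0\widetilde\lambda,\ z_0\widetilde h,\ \gamma/z_0)$.*

Self-esteem thus shifts the point from which bias should be measured, and the local asymmetry is unchanged. The shift satisfies $\zeta(1-z_0)\le\kappa(1+\gamma)^2$. At CFG's estimates with $\widetilde\lambda=\lambda_H$, we have $\kappa\approx0.022$.

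## 5. Stratifying support using a welfare signal

### 5.1 Methodology

CFG's signal is $\psi_t-\mathbf 1\{T\le t\}$. Consider instead
$$Y=(1+\zeta-\nu rT)\,e^{-rT}-1,$$
with $Y=-1$ if $T=\infty$. Given preferences, its coefficients can be computed from posted wages, the reservation wage and elicited beliefs.

**Proposition 5.1.** *(i) With constant employability, $\mathbb E\,Y=W'(x)$. Any bounded function of $T$ whose mean has the sign of $W'(x)$ in every such group is almost everywhere a positive multiple of $Y$.*

*(ii) Allow depreciation. Let $S(t)=P(T>t)$ under $x$, and let $\rho=a(y)/a(x)$. Then $W(y)$ lies between the two values obtained from (2), evaluated at $y$, by replacing $\mathbb E\,e^{-a(y)\Lambda(t)}$ with $S(\rho t)$ and with $S(t)^\rho$. The second value is always attained by a group consistent with $S$. If $S$ is consistent with constant employability, so is every value in the interval.*

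Because $Y$ is bounded and unbiased, it can replace the reemployment error in CFG's prediction and clustering steps. The groups then differ in the marginal value of encouragement.

### 5.2 Takeaway for policy

Under our conditions, a three-month question is enough to justify tempering a group's expectations. It is not enough to justify raising them. That decision depends on the members who stay unemployed for years, whom a short-run average barely distinguishes from the rest. It calls for data on long spells, and it is safe when both bounds in Proposition 5.1(ii) exceed current welfare.

## 6. Conclusion

Once employability varies among job seekers who hold the same beliefs, the reemployment bias at a given horizon has welfare content in at most one direction. At short horizons, that direction is optimism.

The analysis has several limits. Beliefs and benefits are stationary, whereas CFG include perceived depreciation and benefit exhaustion. Messages are believed and remembered, expectations are measured without error, and welfare excludes fiscal and congestion effects. The results for pessimists show that harm is possible, not that it is typical. Finally, $Y$ requires long follow-up.

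## Appendix

### A. Proof of Proposition 3.1

Since $2(x-b)=m/\gamma$, we have
$$\frac{a'}{a}=\frac1{2(x-b)}+\frac{q'}{q}=\frac{\gamma-\zeta}{m}.$$
In (2), the term $x+m$ has derivative $\zeta$. The bracket equals $m(1+\gamma)/\gamma$ and has derivative $1+\zeta$. The derivative of $e^{-H}$ is $-(a'/a)He^{-H}$, which is bounded locally uniformly in $x$. Differentiating under the integral gives (3).

For constant $\lambda=z\ell$ we have $H(t)=zht$, and the member's contribution to (3) is
$$\zeta-\frac{(1+\zeta)\gamma}{z+\gamma}-\frac{\nu\gamma z}{(z+\gamma)^2}=\frac{\zeta z^2+(\gamma^2-\zeta)z-\gamma^2}{(z+\gamma)^2}=g(z).\tag{6}$$
This proves (4). ∎

### B. Proof of Proposition 3.2

Let $\tau=ht$, $\chi=\zeta/(\zeta+\gamma^2)$, and
$$k_\tau(z)=\frac{1-e^{-\tau(z-1)}}{\tau}=\int_1^ze^{-\tau(y-1)}dy.$$
With $z=\lambda/\ell$, we have $\Delta_t=-\tau e^{-\tau}\,\mathbb E\,k_\tau(z)$. We use the following elementary bounds for $y\ge0$:
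$$R(y)\ge1+\frac y2,\qquad \frac1{R(y)}\ge1-\frac y2,\qquad \frac y{1+y}\le1-e^{-y}\le\frac y{1+y/2}.$$

**Step 1: Reduction to a pointwise inequality.** We claim that $t$ certifies optimism if and only if
$$g(z)\le\omega_1k_\tau(z)\quad\text{for all }z\ge0.\tag{7}$$
Taking expectations in (7) gives (5), hence sufficiency.

Suppose (7) fails at $z_1$, which must differ from 1. Take $z_2$ on the other side of 1, and put masses proportional to $1$ and $-k_\tau(z_1)/k_\tau(z_2)$ on $z_1$ and $z_2$. Then $\Delta_t=0$, and $\mathbb E\,g$ has the sign of
$$g(z_1)-k_\tau(z_1)\,g(z_2)/k_\tau(z_2).$$
As $z_2\to1$, this tends to $g(z_1)-\omega_1k_\tau(z_1)>0$. This proves the claim. Symmetrically, $t$ certifies pessimism if and only if the reverse of (7) holds for all $z\ge0$.

For each $z$, $k_\tau(z)$ is continuous and nonincreasing in $\tau$. The two conditions therefore take the forms $\tau\le\tau_-$ and $\tau\ge\tau_+$. They never hold together, since $g$ is rational and $k_\tau$ is not. Also $\tau_-<\infty$, since $k_\tau(0)=-R(\tau)\to-\infty$. Once Step 2 shows that $\tau_->0$, it follows that $\tau_-<\tau_+$.

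**Step 2: A lower bound on $\tau_-$.** For $z=1+d\ge1$,
$$\frac{g(z)}{\omega_1}=\frac{d(1+\chi d)}{(1+d/(1+\gamma))^2},\qquad k_\tau(z)\ge\frac d{1+\tau d}.\tag{8}$$
Because $(1+\chi d)(1+\tau d)\le(1+(\chi+\tau)d/2)^2$, inequality (7) holds on $[1,\infty)$ when $\tau\le2/(1+\gamma)-\chi$. This bound is at least $(1-\gamma)/(1+\gamma)$. It is positive, since $\chi\le1/(1+\gamma^2)$.

For $z=1-d\in[0,1)$, inequality (7) reads $\omega_1/\omega(z)\le1/R(\tau d)$. The function $1/\omega$ is convex, being the square of an affine function over a positive affine function, and $\omega(0)=1$. So if $\tau\le2(1-\omega_1)$,
$$\frac{\omega_1}{\omega(z)}\le1-d(1-\omega_1)\le1-\frac{\tau d}2\le\frac1{R(\tau d)}.$$
This proves (i) and $\tau_->0$.

**Step 3: The closed form.** Let $D=\omega_1k_\tau-g$. The necessary conditions $D(0)\ge0$ and $D(\infty)\ge0$ read $R(\tau)\le1/\omega_1$ and $\tau\le\omega_1/\zeta$. We show that they are sufficient when $\zeta\ge\gamma$.

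Put $\vartheta=\chi(1+\gamma)$. From $\gamma\le\zeta\le1$ we get $1\le\vartheta\le(1+\gamma)/(1+\gamma^2)\le5/4$. Moreover $(1+\gamma)\tau\le(1+\gamma)\omega_1/\zeta=1/\vartheta\le1$. We have $D(1)=D'(1)=0$ and
$$D''(1)=\frac{\omega_1}{1+\gamma}\big[4-2\vartheta-(1+\gamma)\tau\big]>0.$$

Write $y=z+\gamma$. By (6), $g=\zeta-B/y+C/y^2$, with $B=\gamma(1+\zeta+\nu)>0$ and $C=\gamma^2\nu\ge0$. Thus
$$D'(z)=\omega_1e^{-\tau(z-1)}-\frac{By-2C}{y^3},$$
which is negative for large $z$. Any zero of $D'$ lies in $\{y>2C/B\}$ and solves
$$3\log y-\tau y-\log(By-2C)=\text{constant}.$$
The derivative of the left side vanishes only at roots of a nonzero quadratic. By Rolle's theorem, $D'$ has at most three zeros.

Suppose $D(z_1)<0$ for some $z_1<1$. Since $D(0)\ge0$ and 1 is a strict local minimum with value 0, $D'$ takes the signs $-,+,-$ in that order on $(0,1)$. It then takes the signs $+,-$ on $(1,\infty)$.

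Suppose instead that $D(z_1)<0$ for some $z_1>1$. Then $D'$ is negative just left of 1. Since $D(\infty)\ge0$, it takes the signs $+,-,+,-$ on $(1,\infty)$.

Either case gives four zeros, a contradiction. This proves (ii).

**Step 4: The upper threshold.** If $\gamma<1$, the reverse of (7) at $z=\gamma$ requires
$$R(\tau)\ge R(\tau(1-\gamma))\ge\frac{\omega(\gamma)}{\omega_1}=\frac{\zeta+\gamma}{4\gamma\,\omega_1}\ge\frac1{4\gamma}.$$
For $\gamma\ge1$ the bound is trivial.

If $\zeta=0$, then $g(\infty)=0<\omega_1/\tau$ for every $\tau$, so $\tau_+=\infty$.

Let $\zeta>0$. On $[0,1)$ the reverse inequality reads $\omega(1-d)\le\omega_1R(\tau d)$. It holds for large $\tau$, because $\omega$ is Lipschitz and $R(\tau d)\ge1+\tau d/2$. On $[1,\infty)$, use (8) and $k_\tau(1+d)\le d/(1+\tau d/2)$. It suffices that $(1+\chi d)(1+\tau d/2)\ge(1+d)^2$, which holds for $\tau\ge\max\{4,2/\chi\}$. Hence $\tau_+<\infty$. ∎

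### C. Proof of Proposition 3.3

Let $\tau=ht$ and $Z(u)=H(u/h)$. The function $Z$ is continuous, concave and nondecreasing, with $Z(0)=0$. By (3), $W'(x)=\mathbb E\,G[Z]$, where
$$G[Z]=\zeta-\int_0^\infty\gamma e^{-\gamma u}\varphi(Z(u))\,du,\qquad\varphi(y)=(1+\zeta+\nu y)e^{-y}.$$
For the linear path $Z(u)=zu$, we have $G[Z]=g(z)$.

**Step 1: Domination by constant types.** Let $\nu\ge0$ and $\tau\le\tau_-$. We prove that
$$G[Z]\le\frac{\omega_1}\tau\big(1-e^{\tau-Z(\tau)}\big)=\omega_1k_\tau\big(Z(\tau)/\tau\big),\tag{9}$$
whose expectation is (5). There is $y_0\ge0$ such that $\varphi$ is nondecreasing on $[0,y_0]$ and nonincreasing on $[y_0,\infty)$.

*Case $Z(\tau)<y_0$.* If $Z$ first reaches $y_0$ at $u_0$, set $z=y_0/u_0$. Otherwise set $z=0$. By concavity, $z\le Z(\tau)/\tau$, and $Z(u)$ lies between $zu$ and $y_0$ for every $u$. Hence $\varphi(Z(u))\ge\varphi(zu)$, and
$$G[Z]\le g(z)\le\omega_1k_\tau(z)\le\omega_1k_\tau\big(Z(\tau)/\tau\big).$$

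*Case $Z(\tau)\ge y_0$.* Let $j+zu$ be a supporting line of $Z$ at $\tau$, so that $j,z\ge0$. For $u\le\tau$ we have $zu\le Z(u)\le j+zu$, and therefore
$$\varphi(Z(u))\ge(1+\zeta+\nu zu)\,e^{-j-zu}=e^{-j}\varphi(zu).$$
For $u>\tau$ we have $y_0\le Z(u)\le j+zu$, so $\varphi(Z(u))\ge\varphi(j+zu)\ge e^{-j}\varphi(zu)$ as well. Using (7) and its limit $\zeta\le\omega_1/\tau$,
$$G[Z]\le(1-e^{-j})\zeta+e^{-j}g(z)\le\frac{\omega_1}\tau\big(1-e^{\tau-j-z\tau}\big).$$
This is (9). Horizons with $\tau>\tau_-$ already fail for constant types.

**Step 2: Counterexamples.** Let $\nu$ and $\tau$ be arbitrary. Give every member the path $Z(u)=u-\eta(u-u_0)_+$, with $u_0\ge\tau$ and $\eta\in(0,1)$. Then $\Delta_t=0$. At $\eta=0$ we have $G=0$ and
$$\frac{\partial G}{\partial\eta}=\int_{u_0}^\infty\gamma e^{-\gamma u}\varphi'(u)(u-u_0)\,du=-\frac{e^{-(1+\gamma)u_0}}{(1+\gamma)^2}\big(\zeta+\gamma^2+\gamma\nu u_0\big).$$
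If $\nu\ge0$, a small $\eta$ gives $W'<0$, so pessimism is not certified. If $\nu<0$, a large $u_0$ and a small $\eta$ give $W'>0$, so optimism is not certified. ∎

### D. Proofs of Propositions 4.1 and 4.2

The function $W$ is locally Lipschitz, so it is enough to sign $W'$ almost everywhere.

**Step 1: Optimism persists along the correction.** Fix $y\in(\widehat x,x)$, so that $\ell(y)>\widehat\ell$.

For Proposition 4.1(i), let $\tau=-\log(1-p_t)=a(x)\widehat\ell\,t$ and $t_y=\tau/h(y)$. Since $P(\lambda>0)>0$,
$$\mathbb E\,e^{-a(y)\lambda t_y}=\mathbb E\,e^{-\tau\lambda/\ell(y)}>\mathbb E\,e^{-\tau\lambda/\widehat\ell}=1-p_t=e^{-h(y)t_y}.$$
Under strategy $y$, the group is therefore optimistic at $t_y$. As $h(y)t_y=\tau\le\tau_-(y)$, (5) gives $W'(y)<0$.

For (ii), $a$ is nonincreasing on $[\widehat x,x]$ by Proposition 3.1. Let $t_y=t\,\widehat\ell/\ell(y)<t$. Jensen's inequality with exponent $a(y)/a(x)\ge1$ gives
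$$\mathbb E\,e^{-a(y)\Lambda(t_y)}\ge\mathbb E\,e^{-a(y)\Lambda(t)}\ge(1-p_t)^{a(y)/a(x)}=e^{-h(y)t_y}.$$
Also $h(y)t_y=a(y)\widehat\ell\,t\le h(\widehat x)t\le\tau_-(y)$. Proposition 3.3 yields $W'(y)\le0$.

**Step 2: Sharpness.** Let $\tau=-\log(1-p)>\tau_-(\widehat x)$. Step 1 of Appendix B gives a two-point law of $z$ with $\mathbb E\,e^{-\tau z}=e^{-\tau}$ and $\mathbb E\,g(z)>0$ at $\widehat x$. Set $\lambda=z\,\ell(\widehat x)$. By continuity, $W'>0$ on $[\widehat x,x]$ for some $x>\widehat x$.

Start the group at $x$ and take $t=\tau/(a(x)\ell(\widehat x))$. Then $p_t=p$, the group is optimistic, and disclosure moves it to $\widehat x$, where welfare is lower. This completes the proof of Proposition 4.1.

**Step 3: Log-normal wages.** Let $M$ be the hazard rate of the standard normal distribution. It satisfies $M'(n)=M(n)(M(n)-n)$. Sampford (1953) shows that $0<M'<1$ and that $M$ is convex.

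Under CRRA utility with coefficient at least one, $v=U(N)$, where $N$ is the standardized log wage and $U$ is increasing and concave. At a point $y=U(n)$ above the wage floor, $-q'/q=M(n)/U'(n)$. Concavity gives $m(y)\le U'(n)(M(n)-n)$. Hence
$$\zeta(y)\le M'(n)<1.$$
Below the floor, $\zeta=0$. In particular, $\zeta\le M'(0)=2/\pi$ at reservation wages up to $e^\mu$.

**Step 4: Optimists.** On $[\widehat x,x]$ we have $\zeta\le2/\pi$. Since $h$ is increasing, we also have $\gamma\le1/6$. It follows that $\omega_1\le2/\pi$. Proposition 3.2(i) then gives
$$\tau_-\ge\min\{2-4/\pi,\ 5/7\}>\log2\ge-\log(1-p_t),$$
and Proposition 4.1(i) applies.

**Step 5: Pessimists.** For large $K$, give employability $K$ to a share $p_t/(1-e^{-a(x)Kt})$ of the group, and employability 0 to the rest. The realized rate is $p_t$. Recall that $g(0)=-1$ and $g(\infty)=\zeta$. As $K\to\infty$, uniformly on $[x,\widehat x]$,
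$$W'(y)\to p_t\,\zeta(y)-(1-p_t)\le\frac{\zeta(y)-1}2.$$
By Step 3, $\zeta$ is bounded away from 1 on this compact interval. So $W'<0$ on it for large $K$. ∎

### E. Proof of Proposition 4.3

Direct evaluation gives $\psi_{24}=1-0.842^8<0.748$ and $p_{24}>0.754$. The logarithm of a mixture of exponentials is convex, so $-\log(1-p_t)/t$ is nonincreasing. Hence $p_t>\psi_t$ for all $t\in(0,24]$.

For $y\in[x,\widehat x]$ we have $0.0095<\ell(y)<0.0117$. Since $h=a\ell$ is increasing, $a(y)\ge6\,\ell(x)/\widehat\ell>4.9$. By (4), a member of type $\lambda$ contributes
$$\frac{(\lambda-\ell)(\zeta a^2\ell\lambda+r^2)}{\ell\,(r+a\lambda)^2}$$
to $W'(y)$. The ratio of the high types' total gain to the low types' total loss is therefore at most
$$\frac{0.825\,\lambda_H(\lambda_H-\ell)}{0.175\,\lambda_L(\ell-\lambda_L)}\cdot\Big(\frac{r+a\lambda_L}{r+a\lambda_H}\Big)^2.$$
The first factor decreases in $\ell$ and is below 21 at $\ell=0.0095$. The second decreases in $a$ and is below $1/31$ at $a=4.9$. Thus $W'<0$ on $[x,\widehat x]$. ∎

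### F. Proof of Proposition 4.4

Equations (1) and (2) still hold, with $c=c(\widetilde\lambda)$ and $a=\widetilde h/\widetilde\lambda=2r(x-b)/(\widetilde\lambda m)$. By (1),
$$\frac{\widetilde\lambda^2}{c(\widetilde\lambda)}=\frac{4r^2(x-b)}{(qm)^2}.$$
Logarithmic differentiation gives $d\log\widetilde\lambda/dx=(1-\kappa)(1+\gamma)/m$. Hence $a'/a=(\gamma-\zeta+\kappa(1+\gamma))/m$.

Consequently, (3) holds with $\nu$ reduced by $\kappa(1+\gamma)^2/\gamma$. With $z=\lambda/\widetilde\lambda$, the numerator in (6) becomes
$$P(z)=(z-1)(\zeta z+\gamma^2)+\kappa(1+\gamma)^2z.$$
This polynomial is convex, with $P(0)<0<P(1)$, so it has a unique root $z_0\in(0,1)$. Matching the quadratic and constant coefficients gives $P(z)=(z-z_0)(\zeta z+\gamma^2/z_0)$.

Thus $P(z)/(z+\gamma)^2$ is exactly (4) evaluated at $z/z_0$, with $\gamma/z_0$ in place of $\gamma$. The left side of (6) depends on $(z,\gamma)$ only through $z/\gamma$ for given $\nu$, and it determines $\nu$. So the new $\nu$ is the original expression evaluated at $\gamma/z_0$. Appendices B and C use only these formulas. ∎

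### G. Proof of Proposition 5.1

**Step 1: The signal.** If $T$ is exponential with rate $zh$, then $\mathbb E\,e^{-rT}=z/(z+\gamma)$ and $\mathbb E[rTe^{-rT}]=\gamma z/(z+\gamma)^2$. By (6), $\mathbb E[Y\mid z]=g(z)$.

Let $\widetilde Y$ have the stated sign property, and put $\widetilde g(z)=\mathbb E[\widetilde Y\mid z]$. Homogeneous groups show that $\widetilde g$ has the sign of $g$. For $z_1<1<z_2$, the mixture of $z_1$ and $z_2$ with $\mathbb E\,g=0$ must have $\mathbb E\,\widetilde g=0$. Hence $\widetilde g(z_1)/g(z_1)=\widetilde g(z_2)/g(z_2)$, and $\widetilde g$ is a positive multiple of $g$. Uniqueness of Laplace transforms gives the claim.

**Step 2: The bounds.** Let $H=a(x)\Lambda$. If $\rho\ge1$, Jensen's inequality and the concavity bound $H(\rho t)\le\rho H(t)$ give
$$S(t)^\rho\le\mathbb E\,e^{-\rho H(t)}\le S(\rho t).$$
Both inequalities are reversed if $\rho\le1$. Substituting into (2) gives the bounds.

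As a mixture of log-convex functions, $S$ is log-convex. The homogeneous group with $H=-\log S$ is therefore admissible, and it attains $S(t)^\rho$. Any group with constant employability that generates $S$ attains $S(\rho t)$. Mixing these two groups preserves $S$ and produces every intermediate value of $W(y)$. ∎
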